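\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bPsi}{\boldsymbol{\Psi}}

\title{\bf Cross-Validated Merging of Covariance Matrix Estimators:
Optimal Principal Components at Every Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Covariance matrices are often estimated for the sake of their eigenvectors.
Within a library of estimators, the candidate with the best first principal
component need not have the best first twenty, and neither selection nor linear
combination resolves the conflict. We show that the eigenbases of arbitrary
candidates can be merged, using a validation set, into one ordered basis. For all
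$r$ at once, its first $r$ vectors explain nearly as much population variance as
those of the best candidate for that $r$. For Gaussian data with bounded spectrum
and $m$ validation observations, the shortfall is of order $\sqrt{r/m}$ up to
logarithmic factors, which is the minimax cost of selecting for one rank alone.
Without any condition on the spectrum, polylogarithmically many validation
observations make the relative shortfall vanish. Attaching isotonic eigenvalues
to the basis gives a single estimator that satisfies an oracle inequality under
every orthogonally invariant proper loss. The invariance requirement cannot be
dropped.
\end{abstract}

\noindent{\it Keywords:} covariance matrix estimation; cross-validation;
omniprediction; oracle inequality; principal component analysis

\section{Introduction}

Principal component analysis is among the main uses of an estimated covariance
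matrix. Its output is an ordered basis, from which analysts keep two vectors for
a plot, twenty for clustering, or several hundred for denoising. One basis can
serve all of these purposes because the optimal subspaces of the population are
nested.

When the number of features $J$ is comparable to the sample size $n$, the sample
eigenvectors are inconsistent \citep{jl09}, and regularized estimators take their
place. Cross-validation has long been used to tune such estimators within a family
\citep{bl08}. Building on \citet{dv05}, \citet{bhvd21} used it to choose among
arbitrary families, and proved an oracle inequality under the Frobenius loss.
They then passed the twenty leading components of the selected estimator to a
single-cell analysis, in the hope that a good matrix has good eigenvectors.

The best subspaces in a library, however, are not nested. A factor model may
supply the best few leading directions, while a banded estimator does better once
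many are retained. Selecting separately for each rank gives subspaces that belong
to no common basis. We therefore ask whether \emph{one} estimate can have
principal components as good as the best candidate's at \emph{every} rank, and
what this costs.

Questions of this kind have been studied for binary outcomes. \citet{cv09}
constructed forecasts that compete with experts under several losses, and
\citet{gopalan22} introduced omnipredictors, which do so for whole classes of
losses. Nearly optimal rates are due to \citet{okk25}, and were attained without
randomization by \citet{gt25} and \citet{nr26}. \citet{gt25} leave multivariate
targets open. For $k$ classes, the general guarantee of \citet{hty26} uses on the
order of $\epsilon^{-(k+1)}$ observations to reach accuracy $\epsilon$. Such
exponential dependence is prohibitive for a parameter with $J(J+1)/2$
coordinates. We know of no earlier oracle inequality for a covariance library
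that holds across ranks or across all invariant losses.

We show that, up to logarithmic factors, competing at all ranks costs no more
than competing at one. The procedure merges bases in pairs. Its tournament
structure, and its rule of changing course only on significant evidence, are
adapted from the algorithm by which \citet{gt25} merge threshold classifiers.
That algorithm operates on sets and relies on the additivity of risk over their
pieces. Subspaces in general position cannot be cut into common orthogonal
pieces. The new ingredient is a two-parameter array of subspaces, every monotone
path through which yields an orthonormal basis. At most $J^2$ variance
comparisons, all fixed in advance, suffice to find a good path among the
exponentially many. At each rank, a merge then costs no more than one comparison
between two subspaces of that rank.

\section{Problem Formulation and Background}

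Let $X_1,\dots,X_n$ be independent copies of $X\in\mathbb R^J$, $J\ge2$, with
mean zero and covariance matrix $\psi_0$. Its eigenvalues are
$\lambda_1\ge\dots\ge\lambda_J$. For a symmetric matrix $H$, write
\[
 v(H)=\E[X^\top HX]=\tr(H\psi_0),\qquad
 \sigma(H)=\operatorname{Var}[X^\top HX]^{1/2}.
\]
The Frobenius and spectral norms are $\|\cdot\|_F$ and $\|\cdot\|$. We identify a
subspace with the orthogonal projection onto it. An ordered orthonormal basis
$q_1,\dots,q_J$ defines a \emph{flag}, namely the nested projections
$Q_r=\sum_{j\le r}q_jq_j^\top$ for $0\le r\le J$.

A projection $\Pi$ of rank $r$ explains variance $v(\Pi)$. Under the
reconstruction loss $|X-\Pi X|^2$, its risk and its risk difference are
\[
 \Theta(\Pi)=v(I-\Pi),\qquad \Delta(\Pi)=\sum_{j\le r}\lambda_j-v(\Pi).
\]

The data are split, independently of their values, into a training set and a
validation set of size $m=np_n$. Fitting $K$ arbitrary estimators to the training
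set gives symmetric matrices $\hat\psi_1,\dots,\hat\psi_K$. Let $(\Pi_{k,r})_r$
be the flag of eigenvectors of $\hat\psi_k$, in decreasing order of eigenvalue,
with ties broken by a fixed rule. The \emph{oracle at rank $r$}, denoted
$\tilde\Pi_r$, maximizes $v$ among $\Pi_{1,r},\dots,\Pi_{K,r}$. We seek a single
flag $(\hat\Pi_r)$ whose risk is close to that of $\tilde\Pi_r$, or lower, for
every $r$.

Our upper bounds are conditional on the training set. Applying them to each split
of a $V$-fold scheme and averaging gives bounds on cross-validated conditional
risks, as studied by \citet{bhvd21}.

Neither selection nor linear stacking can reach this goal, however the weights
are chosen.

\begin{proposition}\label{prop:stack}
Let $J$ be a multiple of $6$. There are matrices $\psi_0,\hat\psi_1,\hat\psi_2$
with spectra in $[1,18]$ such that, whenever $(a_1,a_2)\ne(0,0)$, every flag
$(Q_r)$ of leading eigenvectors of $a_0I+a_1\hat\psi_1+a_2\hat\psi_2$ satisfies
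\[
 \max_r\{\Delta(Q_r)-\Delta(\tilde\Pi_r)\}\ge J/6 .
\]
\end{proposition}

\section{Loss Functions and Estimator Merging}

\subsection{Proposed Merging Procedure}

The procedure takes a failure probability $\alpha\in(0,1)$ and a kurtosis bound
$\kappa\ge3$. For Gaussian data, $\kappa=15$.

\paragraph{Comparing variances.}
Given a batch of $m'$ observations and a number $u\ge1$, form
$N=\lceil48\kappa u\rceil$ disjoint blocks of size $\lfloor m'/N\rfloor$. To
\emph{test} a symmetric matrix $H$, average $X_i^\top HX_i$ within each block.
Return $+$ if fewer than $N/(8\kappa)$ of the averages are nonpositive, $-$ if
fewer than $N/(8\kappa)$ are nonnegative, and $0$ otherwise.

\paragraph{Merging two flags.}
Let $(F_r)$ and $(G_r)$ be flags, and let $1\le r_0<J$. We want a flag as good as
$F$ at ranks up to $r_0$ and as good as $G$ from $r_0$ on. For
$0\le t\le r_0\le s\le J$, define subspaces $V_{t,s}$ of dimension $s-t$ by
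\begin{equation}\label{eq:grid}
 V_{0,s}=G_s,\qquad V_{t,J}=I-F_t,\qquad
 V_{t,s}\subseteq V_{t-1,s}\cap V_{t,s+1}\quad(t\ge1,\ s<J).
\end{equation}
The recursion can always be continued. Both $V_{t-1,s}$ and $V_{t,s+1}$ are
hyperplanes in $V_{t-1,s+1}$, so their intersection has dimension at least $s-t$.
If it is larger, choose a subspace by any fixed measurable rule. For flags in
general position, $V_{t,s}$ is simply $G_s\cap F_t^\perp$. Put
\[
 H_{t,s}=F_t+V_{t,s}-G_s ,
\]
which vanishes when $t=0$ or $s=J$.

Now walk from $(r_0,r_0)$ to $(0,J)$. A \emph{low move} replaces $t$ by $t-1$,
and a \emph{high move} replaces $s$ by $s+1$. When $t=0$ or $s=J$, only one move
is available. Elsewhere, test $H_{t,s}$. Move high on $+$ and low on $-$. On $0$,
repeat the previous move, or move low if there is none.

Each move enlarges $V_{t,s}$ by one unit vector orthogonal to it. Call that
vector $q_t$ if the move out of $(t,s)$ is low, and $q_{s+1}$ if it is high.
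Since $V_{r_0,r_0}=0$ and $V_{0,J}=I$, this builds an orthonormal basis from the
middle outwards. Its flag $(Q_r)$ is the \emph{merge of $F$ and $G$ at $r_0$}.

\paragraph{Merging the library.}
Let $D=\lceil\log_2J\rceil$. Divide the validation set into disjoint batches
$0,\dots,D+1$. Batches $0$ and $D+1$ have size $\lfloor m/3\rfloor$ and use
$u_0=\log(6JK^2/\alpha)$. The others have size $\lfloor m/(3D)\rfloor$ and use
$u_1=\log(6J^3/\alpha)$.

\begin{enumerate}
\item For each $r=1,\dots,J$, test all differences $\Pi_{l,r}-\Pi_{k,r}$ on batch
$0$. Take the first $k$ for which no $l$ returns $+$, or $k=1$ if there is none.
Attach the whole flag of candidate $k$ to the interval $\{r\}$.
\item In round $d=1,\dots,D$, pair off adjacent intervals, passing on unchanged
any interval left over. For each pair, let $F$ be the flag of the lower interval,
$G$ that of the upper, and $r_0$ the largest rank in the lower. Using batch $d$,
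attach the merge of $F$ and $G$ at $r_0$ to the union.
\end{enumerate}
The one remaining flag is $(\hat\Pi_r)$. The running time is polynomial in $J$,
$K$ and $m$. Batch $D+1$ is reserved for Section~\ref{sec:all}.

\subsection{Optimality of the Merged Principal Components}

The accuracy of the procedure is governed by
\begin{equation}\label{eq:eps}
 \varepsilon=40\kappa\left(\sqrt{\frac{u_0}{\lfloor m/3\rfloor}}
   +D\sqrt{\frac{u_1}{\lfloor m/(3D)\rfloor}}\right)
 =O\left(\kappa\sqrt{\frac{\log K+\log^3(J)\log(J/\alpha)}{np_n}}\right).
\end{equation}
Let $\nu$ and $\omega$ be the smallest constants such that
$\sigma(H)\le\nu\|H\|_F$ for all symmetric $H$ and
$\sigma(qq^\top)\le\omega\,v(qq^\top)$ for all vectors $q$. The procedure uses
neither. For Gaussian data, $\nu\le\sqrt2\lambda_1$ and $\omega\le\sqrt2$. Write
$\bar r=\min(r,J-r)$. Proofs are collected in the Supplementary Material.

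\begin{theorem}\label{thm:main}
Suppose that $\varepsilon\le1$ and that the following holds.
\begin{assumption}\label{ass}
For every symmetric $H$, $\E[(X^\top HX-v(H))^4]\le\kappa\,\sigma(H)^4<\infty$.
\end{assumption}

\noindent\textbf{Finite-Sample Result.}
With probability at least $1-\alpha$, the following statements hold for all
$r=1,\dots,J-1$. First,
\begin{equation}\label{eq:slow}
 \Delta(\hat\Pi_r)\le\Delta(\tilde\Pi_r)+\nu\varepsilon\sqrt{2\bar r}.
\end{equation}
Second, if $\lambda_r>\lambda_{r+1}$, then for every $\delta>0$,
\begin{equation}\label{eq:fast}
 \Delta(\hat\Pi_r)\le(1+\delta)\Delta(\tilde\Pi_r)
 +\Big(1+\frac1\delta\Big)\frac{2\nu^2\varepsilon^2}{\lambda_r-\lambda_{r+1}}.
\end{equation}
Third, if $2\omega\varepsilon<1$, then
\begin{equation}\label{eq:ratio}
 v(\hat\Pi_r)\ge(1-2\omega\varepsilon)\,v(\tilde\Pi_r),\qquad
 \Theta(\hat\Pi_r)\le\frac{\Theta(\tilde\Pi_r)}{1-2\omega\varepsilon}.
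\end{equation}

\noindent\textbf{High-Dimensional Asymptotic Result.}
Let $n,J\to\infty$ with $\kappa$ and $\omega$ bounded, $\psi_0$ nonsingular, and
$\alpha=1/J$. If $\log K+\log^4J=o(np_n)$, then
\[
 \max_{1\le r<J}\frac{\Theta(\hat\Pi_r)}{\min_k\Theta(\Pi_{k,r})}\le1+o_P(1).
\]
\end{theorem}

Nothing is assumed about the candidates. For Gaussian data, the bounds in
\eqref{eq:ratio} do not involve $\psi_0$ either, so they apply equally to banded
matrices and to factor models with diverging eigenvalues. They also allow nearly
all observations to be used for training. Inequality~\eqref{eq:fast} shows that
the same basis adapts to every eigengap, with a remainder of order $1/(np_n)$ up
to logarithms, without being told where the gaps are.

Assumption~\ref{ass} holds with $\kappa=15$ for Gaussian vectors. Indeed, a
centered Gaussian quadratic form $\sum_j\gamma_j(Z_j^2-1)$ has variance
$2\sum_j\gamma_j^2$ and fourth cumulant $48\sum_j\gamma_j^4$. It holds with an
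absolute constant for all log-concave distributions, by the equivalence of
moments of polynomials \citep{cw01}. When a bound on $\nu$ is known, the
assumption is not needed for \eqref{eq:slow} and \eqref{eq:fast}; see
Remark~\ref{rem}, which covers the bounded observations of \citet{bhvd21}.

The remainder in \eqref{eq:slow} cannot be improved by more than logarithmic
factors, even by a procedure that targets one rank and is told that some
candidate is exactly right.

\begin{proposition}\label{prop:lower}
Let $1\le r<J$, $2\le K\le2^{r(J-r)}$ and $\log K\le n\bar r$. There are fixed
candidates $\psi_1,\dots,\psi_K$ with spectra in $[1,2]$ that have the following
property. For every statistic $\hat Q$ of all $n$ observations with
$0\preceq\hat Q\preceq I$ and $\tr\hat Q=r$, there is a $k$ such that, when
$X\sim N(0,\psi_k)$,
\[
 \mathbb P\left(v(\tilde\Pi_r)-v(\hat Q)\ge c\sqrt{\bar r\log(K)/n}\right)\ge1/7 .
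\]
Here $c>0$ is an absolute constant.
\end{proposition}

For fixed $p_n$ and $\alpha$, the upper and lower bounds differ by a factor
$O(\log^2J)$. They agree up to a constant when $\log K\ge\log^4J$.

\subsection{Optimality under All Invariant Loss Functions}\label{sec:all}

Which covariance estimator is best can depend strongly on the loss \citep{dgj18}.
We now show that, among invariant observation-level losses, no choice is needed.

Let $\bPsi$ be the set of symmetric matrices with spectrum in a known interval
$[\lambda_-,\lambda_+]$, and suppose that $\psi_0\in\bPsi$. The interval
$[0,\infty)$ is allowed. Consider losses that, up to a term free of $\psi$, have
the form
\[
 L(X;\psi)=c(\psi)-X^\top M(\psi)X,\qquad\psi\in\bPsi,
\]
with $M(\psi)$ symmetric. This is the standard form of a loss minimized by a mean
\citep{savage71}, here the mean of $XX^\top$. The risk of $\psi$ under covariance
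matrix $\psi'$ is $\Theta_L(\psi,\psi')=c(\psi)-\tr(M(\psi)\psi')$. Call $L$
\emph{proper} if $\Theta_L(\psi,\psi)\le\Theta_L(\psi',\psi)$ for all
$\psi,\psi'\in\bPsi$. Call it \emph{invariant} if $c(O\psi O^\top)=c(\psi)$ and
$M(O\psi O^\top)=OM(\psi)O^\top$ for all orthogonal $O$. No continuity is
required.

Examples include the Frobenius loss $\|XX^\top-\psi\|_F^2$, with $M(\psi)=2\psi$.
When $\lambda_->0$, they include the likelihood loss
$\log\det\psi+X^\top\psi^{-1}X$ and the von Neumann loss
$\tr\psi-X^\top(\log\psi)X$. The reconstruction losses are also of this type,
with $M(\psi)$ the leading rank-$r$ eigenprojection, averaged over ties.

We estimate eigenvalues by held-out variances, as in \citet{lam16}, and make them
monotone, as in \citet{bartz16}. Let $z_r$ be the median of the block averages of
$X_i^\top\hat\Pi_rX_i$ in batch $D+1$, so that $z_0=0$. Let
$\hat\lambda_1\ge\dots\ge\hat\lambda_J$ be the slopes of the least concave
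majorant of $(z_r)_{r=0}^J$, clipped to $[\lambda_-,\lambda_+]$. The \emph{merged
estimator} is
\[
 \hat\psi=\sum_{j=1}^J\hat\lambda_j(\hat\Pi_j-\hat\Pi_{j-1}).
\]
We compare it with the set $\mathcal C$ of all matrices in $\bPsi$ of the form
$\sum_j\gamma_j(\Pi_{k,j}-\Pi_{k,j-1})$, where $k\le K$ and
$\gamma_1\ge\dots\ge\gamma_J$. This set contains the candidates, and all their
order-preserving eigenvalue shrinkages, that lie in $\bPsi$.

\begin{theorem}\label{thm:all}
Under the conditions of Theorem~\ref{thm:main}, with probability at least
$1-\alpha$, every invariant proper loss $L$ and every $\psi\in\mathcal C$ satisfy
\[
 \Theta_L(\hat\psi,\psi_0)\le\Theta_L(\psi,\psi_0)
 +17\,\nu\varepsilon\sqrt J\,\max\{\|M(\psi)\|,\|M(\hat\psi)\|\}.
\]
\end{theorem}

Proposition~\ref{prop:lower} with $r=\lfloor J/2\rfloor$ shows that this
remainder is optimal over the class of losses, up to logarithmic factors.

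To interpret it, take Gaussian data, a fixed interval with
$0<\lambda_-<\lambda_+<\infty$, fixed $p_n$, $J\asymp n$, $\alpha=1/J$, and $K$
polynomial in $J$. The remainder is then $O(\log^2J)$ for all the examples above
simultaneously. The estimator is thus asymptotically as good as the oracle under
each of them for which the oracle's risk difference grows faster than $\log^2J$.
For comparison, the remainder of \citet{bhvd21}, obtained for bounded
observations and the Frobenius loss alone, is of order $J$ in this regime. So is
the squared Frobenius error of the sample covariance matrix.

\citet{bhvd21} also introduce weighted Frobenius losses, with risk differences
$\|\psi-\psi_0\|_{F,\eta}^2=\sum_{j,l}\eta^{(jl)}(\psi^{(jl)}-\psi_0^{(jl)})^2$.
These are proper but generally not invariant, and no estimator can serve them
all.

\begin{proposition}\label{prop:weights}
There are two fixed candidates $\psi_1,\psi_2$ with spectra in $[1,3]$ such that,
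for every estimator $\check\psi$ based on $n$ Gaussian observations, some $\psi_0$
with spectrum in $[1,3]$ satisfies
\[
 \E\max_{\eta\in\{0,1\}^{J\times J}}\Big\{\|\check\psi-\psi_0\|_{F,\eta}^2
 -\min_{k=1,2}\|\psi_k-\psi_0\|_{F,\eta}^2\Big\}\ge\frac{cJ^2}{\max(n,J)},
\]
where $c>0$ is an absolute constant.
\end{proposition}

When $J\asymp n$, this lower bound is of the same order as the error incurred by
ignoring the library and reporting the sample covariance matrix.

\section{Discussion}

Cross-validated selection spares the analyst the choice of an estimator, but it
still requires a loss and, for dimension reduction, a target dimension. Merging
removes the need to fix either in advance, at a cost that is logarithmic relative
to the worst single invariant loss.

Some limitations remain. The factor $\log^2J$ comes from the rounds of the
tournament and a union bound, and we do not know how much of it is necessary. The
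constants are conservative, and we have not studied the procedure numerically.
Finally, the oracle uses candidates fitted to the training set. We make no claim
about candidates refitted to the full data set.

\bigskip
\begin{center}{\large\bf SUPPLEMENTARY MATERIAL}\end{center}

\section*{Proofs}

We first record a standard curvature inequality \citep{vl13}. Let $\Pi^*$ be a
leading rank-$r$ eigenprojection of $\psi_0$, and let $\Pi$ be any projection of
rank $r$. Computing in an eigenbasis of $\psi_0$ gives
$\Delta(\Pi)\ge\lambda_r\tr(\Pi^*(I-\Pi))-\lambda_{r+1}\tr((I-\Pi^*)\Pi)$. Both
traces equal $r-\tr(\Pi\Pi^*)$, so
\begin{equation}\label{eq:curv}
 \Delta(\Pi)\ge(\lambda_r-\lambda_{r+1})(r-\tr(\Pi\Pi^*))
 =\tfrac12(\lambda_r-\lambda_{r+1})\|\Pi-\Pi^*\|_F^2 .
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:stack}]
Divide the coordinates into six groups of size $g=J/6$. Let the matrices be
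diagonal and constant on groups, with values
\[
 \psi_0:(6,5,4,3,2,1),\qquad
 \hat\psi_1:(18,16,17,15,5,10),\qquad
 \hat\psi_2:(5,6,4,2,3,1).
\]
The first candidate has the true leading subspace at rank $g$, and the second has
it at ranks $2g$ and $5g$. Hence $\Delta(\tilde\Pi_{ig})=0$ for $i\in\{1,2,5\}$.

Let $d_i$ be the value of the linear combination on group $i$ minus its value on
group $i+1$. Then $d_1=2a_1-a_2$, $d_2=-a_1+2a_2$ and $d_5=-5a_1+2a_2$. These do
not all vanish, and $8d_1+d_2+3d_5=0$, so $d_i<0$ for some $i\in\{1,2,5\}$. The
leading subspace $Q_{ig}$ then either contains group $i+1$ or is orthogonal to
group $i$. In both cases $\tr(Q_{ig}\Pi^*)\le(i-1)g$, and \eqref{eq:curv} gives
$\Delta(Q_{ig})\ge g$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
We use two published facts. By \citet[Proposition~8]{pajor99}, there are an
absolute $c_0>0$ and $2^{r(J-r)}$ projections of rank $r$ at pairwise Frobenius
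distance at least $c_0\sqrt{\bar r}$. By Birg\'e's form of Fano's inequality
\citep[Corollary~2.18]{massart07}, if $K\ge2$ distributions $\mathbb P_k$ have
pairwise Kullback--Leibler divergences at most $\frac12\log K$, then any disjoint
events $A_k$ satisfy $\min_k\mathbb P_k(A_k)\le2e/(2e+1)<6/7$.

Take $K$ of these projections, $\Pi_1,\dots,\Pi_K$. Set $\psi_k=I+\theta\Pi_k$
with $\theta=\sqrt{\log(K)/(n\bar r)}\le1$. The divergence between the laws of
the sample under $\psi_k$ and $\psi_l$ is
\[
 \frac{n\theta^2}{4(1+\theta)}\|\Pi_k-\Pi_l\|_F^2
 \le\frac{n\theta^2\bar r}{2}=\frac12\log K .
\]
The events $A_k=\{\|\hat Q-\Pi_k\|_F<c_0\sqrt{\bar r}/2\}$ are disjoint, so for
some $k$ the complement of $A_k$ has probability at least $1/7$ under $\psi_k$.
On that complement, since $\|\hat Q\|_F^2\le r$,
\[
 v(\tilde\Pi_r)-v(\hat Q)=\theta(r-\tr(\hat Q\Pi_k))
 \ge\tfrac\theta2\|\hat Q-\Pi_k\|_F^2\ge c_0^2\theta\bar r/8 .\qedhere
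\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:weights}]
We use Assouad's method. Consider the $2^h$ symmetric matrices $Z$ with zero
diagonal and other entries $\pm1$, where $h=\binom J2$. A uniformly chosen one
has $\E\|Z\|\le C_0\sqrt J$ for an absolute $C_0\ge1$
\citep[Section~4.4]{vershynin18}. Call $Z$ \emph{good} if $\|Z\|\le4C_0\sqrt J$.
At least three quarters of the matrices are good. With
$\rho=1/(4C_0\sqrt{\max(n,J)})$, the matrix $\psi_Z=2I+\rho Z$ has spectrum in
$[1,3]$ whenever $Z$ is good.

Fix a good $Z_0$, and take $\psi_{Z_0}$ and $\psi_{-Z_0}$ as candidates. If
$\psi_0=\psi_Z$, each off-diagonal entry is matched by exactly one candidate. Let
$\eta$ be, in turn, the indicator of the off-diagonal entries matched by each.
Averaging over these two choices shows that the maximum in the proposition is at
least $S=\frac12\sum_{j\ne l}(\check\psi^{(jl)}-\psi_Z^{(jl)})^2$.

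Fix $j\ne l$, and pair the matrices that differ only at $(j,l)$ and $(l,j)$. In
at least $2^{h}/4$ pairs both members are good. For $A,B\succeq I$, the
divergence between $N(0,A)$ and $N(0,B)$ is at most $\|A-B\|_F^2/4$, because the
Hessian of $-\log\det$ is at most the identity on the segment joining them. For a
good pair, the laws of the sample therefore have divergence at most
$2n\rho^2\le1/2$, and total variation distance at most $1/2$ by Pinsker's
inequality. Since $(x-\rho)^2+(x+\rho)^2\ge2\rho^2$, the two mean squared errors
of $\check\psi^{(jl)}$ sum to at least $\rho^2$. Summing over pairs and entries
gives $\sum_{Z\text{ good}}\E_ZS\ge2^hh\rho^2/4$. Hence $\E_ZS\ge h\rho^2/4$ for
some good $Z$.
\end{proof}

We turn to the upper bounds. Call the outcome of a test of $H$
\emph{$\epsilon$-sound} if $+$ implies $v(H)>0$, if $-$ implies $v(H)<0$, and if
$0$ implies $|v(H)|\le\epsilon\sigma(H)$. The next lemma is a median-of-means
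argument. As in \citet{kbw24}, a bound on median bias replaces an estimate of the
variance.

\begin{lemma}\label{lem:test}
Fix $H$, and suppose that $\epsilon=40\kappa\sqrt{u/m'}\le1$. The median of the
block averages is within $\epsilon\sigma(H)$ of $v(H)$ with probability at least
$1-e^{-u}$. Under Assumption~\ref{ass}, the test is $\epsilon$-sound with
probability at least $1-2e^{-u}$.
\end{lemma}

\begin{proof}
The case $\sigma(H)=0$ is immediate. Otherwise, put $\beta=1/(4\kappa)$. We have
$N\le49\kappa u\le m'$, so the block size $\ell$ is at least $m'/(2N)$, and
$\ell\epsilon^2\ge16\kappa$. By Chebyshev's inequality, a block average differs
from $v(H)$ by more than $\epsilon\sigma(H)$ with probability at most $\beta/4$.
By Chernoff's bound, fewer than $\beta N/2$ blocks do so, except with probability
$e^{-\beta N/12}\le e^{-u}$. On this event the median is as claimed, and the test
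does not return $0$ if $|v(H)|>\epsilon\sigma(H)$.

Let $Y$ be a block average, standardized to mean zero and variance one. Then
$\E Y^4\le3+(\kappa-3)/\ell\le\kappa$, so H\"older's inequality gives
$\E|Y|\ge\kappa^{-1/2}$. Also
$\frac12\E|Y|=\E[|Y|\mathbb I(Y<0)]\le\mathbb P(Y<0)^{1/2}$. Thus
$\mathbb P(Y<0)\ge\beta$. If $v(H)\le0$, each block average is therefore
nonpositive with probability at least $\beta$. By Chernoff's bound, the test then
returns $+$ with probability at most $e^{-\beta N/8}\le e^{-u}$. A wrong $-$ is
handled in the same way. For any given value of $v(H)$, at most two of the three
outcomes are unsound.
\end{proof}

For projections $\Pi$ and $Q$ of equal rank, say that $Q$
\emph{$\epsilon$-matches} $\Pi$ if some projection $\Pi'$ of that rank satisfies
\begin{equation}\label{eq:match}
 v(Q)\ge v(\Pi'),\qquad 0\le v(\Pi)-v(\Pi')\le\epsilon\,\sigma(\Pi-\Pi').
\end{equation}
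In words, $Q$ is at least as good as a subspace that a single comparison could
confuse with $\Pi$. If $v(Q)\ge v(\Pi)$, then \eqref{eq:match} holds with
$\Pi'=\Pi$. The following deterministic lemma is the main step.

\begin{lemma}\label{lem:merge}
Let $Q$ be the merge of $F$ and $G$ at $r_0$, and suppose that every test used is
$\epsilon$-sound. Then $Q_t$ $\epsilon$-matches $F_t$ for all $t\le r_0$, and
$Q_s$ $\epsilon$-matches $G_s$ for all $s\ge r_0$.
\end{lemma}

\begin{proof}
Define the gains $x_t=v(Q_t)-v(F_t)$ and $y_s=v(Q_s)-v(G_s)$, so that
$x_0=y_J=0$. At each point $(t,s)$ of the walk, $V_{t,s}$ is spanned by
$q_{t+1},\dots,q_s$. Hence $V_{t,s}=Q_s-Q_t$, and
\begin{equation}\label{eq:key}
 y_s-x_t=v(H_{t,s})\qquad\text{at every point of the walk.}
\end{equation}

We claim that $y_s\ge0$ if the move out of $(t,s)$ is low, and that $x_t\ge0$ if
it is high. We argue by induction, backwards from the last move. That move is
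either low from $(1,J)$ or high from $(0,J-1)$, and the claim holds for it.

Consider an earlier low move, from $(t,s)$ to $(t-1,s)$. If the next move is also
low, then $y_s\ge0$ by induction. If it is high, then $x_{t-1}\ge0$ by induction.
The walk changes from low to high only when $t-1=0$ or the test returns $+$, so
$v(H_{t-1,s})\ge0$. By \eqref{eq:key}, $y_s=x_{t-1}+v(H_{t-1,s})\ge0$.

Consider next an earlier high move, from $(t,s)$ to $(t,s+1)$. If the next move
is also high, then $x_t\ge0$ by induction. If it is low, then $y_{s+1}\ge0$, and
either $s+1=J$ or the test returns $-$. Thus $v(H_{t,s+1})\le0$ and
$x_t=y_{s+1}-v(H_{t,s+1})\ge0$. This proves the claim.

Now fix $1\le t\le r_0$. The walk makes a low move out of some point $(t,s)$. By
the claim and \eqref{eq:key}, $x_t\ge-v(H_{t,s})$. That is,
\[
 v(Q_t)\ge v(\Pi'),\qquad\text{where }\Pi'=F_t-H_{t,s}=G_s-V_{t,s}.
\]
By \eqref{eq:grid}, $V_{t,s}\subseteq G_s$, so $\Pi'$ is a projection of rank
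$t$. If $v(H_{t,s})\le0$, then $v(Q_t)\ge v(F_t)$ and we are done. Otherwise
$H_{t,s}\ne0$, so a test was made at $(t,s)$. It did not return $+$, because the
move was low, and it did not return $-$, by soundness. It therefore returned $0$,
and $v(H_{t,s})\le\epsilon\sigma(H_{t,s})$. This is \eqref{eq:match}.

Finally, fix $r_0\le s<J$. The walk makes a high move out of some $(t,s)$, so
$y_s\ge v(H_{t,s})$. That is,
\[
 v(Q_s)\ge v(\Pi'),\qquad\text{where }\Pi'=G_s+H_{t,s}=F_t+V_{t,s}.
\]
By \eqref{eq:grid}, $V_{t,s}$ is orthogonal to $F_t$, so $\Pi'$ is a projection
of rank $s$. If $v(H_{t,s})\ge0$, we are done. Otherwise a test was made and
returned neither $-$ nor $+$, which again gives \eqref{eq:match}. The ranks $0$
and $J$ are trivial.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, Finite-Sample Result]
Let $\epsilon_d$ be the value of $\epsilon$ in Lemma~\ref{lem:test} for batch
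$d$. Then $\varepsilon=\epsilon_0+\dots+\epsilon_D$ and
$\epsilon_{D+1}=\epsilon_0$. Batch $0$ is used for at most $JK^2$ tests. There
are $J-1$ merges, each with at most $J^2$ matrices $H_{t,s}$ that might be
tested. Those of round $d$ are determined by the training set and batches
$0,\dots,d-1$, and so are independent of batch $d$. By Lemma~\ref{lem:test} and a
union bound, every test on batch $d$ is $\epsilon_d$-sound, for all $d\le D$,
except with probability
\[
 2JK^2e^{-u_0}+2J^3e^{-u_1}=2\alpha/3 .
\]
We work on the event that all of them are sound.

Fix $r$. Let $R_0=\tilde\Pi_r$, and let $R_1$ be the rank-$r$ projection of the
candidate chosen in Step~1. For $1\le d\le D$, let $R_{d+1}$ be the rank-$r$
projection of the flag attached, after round $d$, to the interval containing $r$.
Thus $R_{D+1}=\hat\Pi_r$.

By soundness, the oracle's index meets the criterion in Step~1, so the chosen
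index meets it too. The test of $R_0-R_1$ therefore does not return $+$. It does
not return $-$ either, since $v(R_0)\ge v(R_1)$. Hence $R_1$ $\epsilon_0$-matches
$R_0$. By Lemma~\ref{lem:merge}, $R_{d+1}$ $\epsilon_d$-matches $R_d$ for
$1\le d\le D$ as well.

It remains to bound the cost of one such step. Let $\Pi,\Pi',Q$ satisfy
\eqref{eq:match}, and put $h=v(\Pi)-v(\Pi')\ge0$.

Since $\|\Pi-\Pi'\|_F^2\le2\bar r$, we have $h\le\epsilon\nu\sqrt{2\bar r}$.
Summing over the steps gives \eqref{eq:slow}.

If $g=\lambda_r-\lambda_{r+1}>0$, the triangle inequality and \eqref{eq:curv}
give
\[
 \Delta(\Pi')-\Delta(\Pi)=h\le\epsilon\nu\sqrt{2/g}\,
 \big(\sqrt{\Delta(\Pi')}+\sqrt{\Delta(\Pi)}\big).
\]
Hence
$\sqrt{\Delta(Q)}\le\sqrt{\Delta(\Pi')}\le\sqrt{\Delta(\Pi)}+\epsilon\nu\sqrt{2/g}$.
Summing over the steps and using $(a+b)^2\le(1+\delta)a^2+(1+1/\delta)b^2$ gives
\eqref{eq:fast}.

Lastly, $\sigma$ is a seminorm, so $\sigma(R)\le\omega v(R)$ for every projection
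$R$. Apply this to $\Pi$ and $\Pi'$, and then to $I-\Pi$ and $I-\Pi'$, to get
\[
 h\le\epsilon\omega\{v(\Pi)+v(\Pi')\}\le2\epsilon\omega\,v(\Pi),\qquad
 h\le\epsilon\omega\{\Theta(\Pi)+\Theta(\Pi')\}\le2\epsilon\omega\,\Theta(\Pi').
\]
When $2\omega\epsilon<1$, it follows that $v(Q)\ge(1-2\omega\epsilon)v(\Pi)$ and
$(1-2\omega\epsilon)\Theta(Q)\le\Theta(\Pi)$. Since
$\prod_{d=0}^D(1-2\omega\epsilon_d)\ge1-2\omega\varepsilon$, we obtain
\eqref{eq:ratio}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, High-Dimensional Asymptotic Result]
The hypotheses and \eqref{eq:eps} give $\varepsilon\to0$ and $\alpha\to0$. Apply
\eqref{eq:ratio}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
Put $e_r=\nu\varepsilon\sqrt r$ and $v_r=v(\hat\Pi_r)$. Batch $D+1$ is
independent of the merged flag. By Lemma~\ref{lem:test}, $|z_r-v_r|\le e_r$ for
all $r$, except with probability $Je^{-u_0}\le\alpha/3$. We work on the
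intersection of this event with the event used for Theorem~\ref{thm:main}.

\emph{Step 1: the estimated eigenvalues.} Let
$\Lambda_r=\sum_{j\le r}\hat\lambda_j$. We show that
\begin{equation}\label{eq:cal}
 \Lambda_r\ge v_r-2e_r\ \text{ for all }r,\qquad
 \Lambda_r\le v_r+e_r\ \text{ if }r=J\text{ or }\hat\lambda_r>\hat\lambda_{r+1}.
\end{equation}
Let $\bar z$ be the least concave majorant of $z$. Let $r_1$ be the number of its
slopes that exceed $\lambda_+$, and $r_2$ the number that are at least
$\lambda_-$. We have $\bar z_r=z_r$ at $0$, at $J$, and wherever the slope
changes, and in particular at $r_1$ and $r_2$.

For $r\le r_1$, the first $r$ values $\hat\lambda_j$ equal $\lambda_+$, so
$\Lambda_r\ge v_r$. For $r>r_1$, the remaining slopes are not lowered by
clipping, so
\[
 \Lambda_r\ge\bar z_r-(z_{r_1}-\Lambda_{r_1})\ge z_r-e_{r_1}\ge v_r-2e_r .
\]
If $r=r_2$ or $\hat\lambda_r>\hat\lambda_{r+1}$, then $r\le r_2$ and
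$\Lambda_r\le\bar z_r=z_r\le v_r+e_r$. Finally,
$\Lambda_J=\Lambda_{r_2}+(J-r_2)\lambda_-\le v_J+e_J$, because
$v_J-v_{r_2}\ge(J-r_2)\lambda_-$. This proves \eqref{eq:cal}.

\emph{Step 2: the form of an invariant proper loss.} Let
$\psi=\sum_j\gamma_jq_jq_j^\top\in\bPsi$ with $\gamma_1\ge\dots\ge\gamma_J$.
Invariance under sign changes of the $q_j$ shows that
$M(\psi)=\sum_j\mu_jq_jq_j^\top$ for some numbers $\mu_j$. Let $O$ exchange $q_i$
and $q_j$. If $\gamma_i=\gamma_j$, invariance gives $\mu_i=\mu_j$. In general,
the inequality $\Theta_L(\psi,\psi)\le\Theta_L(O\psi O^\top,\psi)$ reads
$(\mu_i-\mu_j)(\gamma_i-\gamma_j)\ge0$. Hence, with $(Q_r)$ the flag of the
$q_j$,
\[
 M(\psi)=\sum_{r=1}^Jd_rQ_r,\qquad d_r=\mu_r-\mu_{r+1}\ge0\ \ (r<J),\qquad d_J=\mu_J .
\]
Moreover, $d_r=0$ if $r<J$ and $\gamma_r=\gamma_{r+1}$, and
$\sum_r|d_r|\le3\|M(\psi)\|$.

\emph{Step 3: comparison.} As in \citet{gopalan23}, we pass through the risk
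computed as if the estimate were the truth. Let $\psi\in\mathcal C$ be built on
the flag of candidate $k$. By Step~2, write $M(\psi)=\sum_rd_r\Pi_{k,r}$ and
$M(\hat\psi)=\sum_r\hat d_r\hat\Pi_r$. Choose an orthogonal $O$ with
$O\Pi_{k,r}O^\top=\hat\Pi_r$ for all $r$, and put $\psi'=O\psi O^\top$. Then
\begin{align*}
 \Theta_L(\hat\psi,\psi_0)-\Theta_L(\hat\psi,\hat\psi)
   &=\sum_r\hat d_r(\Lambda_r-v_r)\le2\sum_r|\hat d_r|e_r,\\
 \Theta_L(\hat\psi,\hat\psi)-\Theta_L(\psi',\hat\psi)&\le0,\\
 \Theta_L(\psi',\hat\psi)-\Theta_L(\psi,\psi_0)
   &=\sum_rd_r\{v(\Pi_{k,r})-\Lambda_r\}\le(2+\sqrt2)\sum_r|d_r|e_r .
\end{align*}
The first line uses the second part of \eqref{eq:cal}, which applies whenever
$\hat d_r\ne0$. The second line is properness. The third uses invariance, the
first part of \eqref{eq:cal}, and $v(\Pi_{k,r})\le v_r+\sqrt2e_r$ from
\eqref{eq:slow}. At $r=J$, where the coefficients may be negative, both lines use
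$|\Lambda_J-\tr\psi_0|\le2e_J$. Add the three lines, and note that $e_r\le e_J$
and $3(4+\sqrt2)<17$.
\end{proof}

\begin{remark}\label{rem}\normalfont
Suppose that $X$ has only four moments, but that a bound $\bar\nu\ge\nu$ is
known. Take $\kappa=3$, and change the test as follows: return the sign of the
median block average if its absolute value exceeds $\epsilon\bar\nu\|H\|_F$, and
return $0$ otherwise. The first part of Lemma~\ref{lem:test} does not use
Assumption~\ref{ass}. It shows that this test is sound with probability at least
$1-e^{-u}$, with $2\bar\nu\|H\|_F$ in place of $\sigma(H)$. The proofs of
\eqref{eq:slow}, \eqref{eq:fast} and Theorem~\ref{thm:all} then apply with
$2\bar\nu$ in place of $\nu$. If every coordinate of $X$ is bounded by
$\sqrt{M_1}$, as in \citet{bhvd21}, then $(X^\top HX)^2\le M_1J|HX|^2$, and one
may take $\bar\nu^2=M_1J\lambda_+$. For fixed $M_1$, $\lambda_+$, $K$ and $p_n$,
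with $J\asymp n$ and $\alpha=1/J$, the remainder of Theorem~\ref{thm:all} under
the Frobenius loss is then $O(\sqrt J\log^2J)$.
\end{remark}

{\footnotesize
\begin{thebibliography}{99}
\bibitem[Bartz(2016)]{bartz16} Bartz, D. (2016). Cross-validation based nonlinear
shrinkage. arXiv:1611.00798.
\bibitem[Bickel and Levina(2008)]{bl08} Bickel, P. J. and Levina, E. (2008).
Covariance regularization by thresholding. \emph{Annals of Statistics} 36,
2577--2604.
\bibitem[Boileau et al.(2021)]{bhvd21} Boileau, P., Hejazi, N. S., van der Laan,
M. J. and Dudoit, S. (2021). Cross-validated loss-based covariance matrix
estimator selection in high dimensions. arXiv:2102.09715.
\bibitem[Carbery and Wright(2001)]{cw01} Carbery, A. and Wright, J. (2001).
Distributional and $L^q$ norm inequalities for polynomials over convex bodies in
$\mathbb R^n$. \emph{Mathematical Research Letters} 8, 233--248.
\bibitem[Chernov and Vovk(2009)]{cv09} Chernov, A. and Vovk, V. (2009).
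Prediction with expert evaluators' advice. arXiv:0902.4127.
\bibitem[Donoho et al.(2018)]{dgj18} Donoho, D. L., Gavish, M. and Johnstone,
I. M. (2018). Optimal shrinkage of eigenvalues in the spiked covariance model.
\emph{Annals of Statistics} 46, 1742--1778.
\bibitem[Dudoit and van der Laan(2005)]{dv05} Dudoit, S. and van der Laan, M. J.
(2005). Asymptotics of cross-validated risk estimation in estimator selection and
performance assessment. \emph{Statistical Methodology} 2, 131--154.
\bibitem[Gibbs and Tibshirani(2025)]{gt25} Gibbs, I. and Tibshirani, R. J.
(2025). Sample-efficient omniprediction for proper losses. arXiv:2510.12769.
\bibitem[Gopalan et al.(2022)]{gopalan22} Gopalan, P., Kalai, A. T., Reingold,
O., Sharan, V. and Wieder, U. (2022). Omnipredictors. \emph{Innovations in
Theoretical Computer Science}.
\bibitem[Gopalan et al.(2023)]{gopalan23} Gopalan, P., Hu, L., Kim, M. P.,
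Reingold, O. and Wieder, U. (2023). Loss minimization through the lens of outcome
indistinguishability. \emph{Innovations in Theoretical Computer Science}.
\bibitem[Hu et al.(2026)]{hty26} Hu, L., Tian, K. and Yang, C. (2026).
Simultaneous Blackwell approachability and applications to multiclass
omniprediction. arXiv:2602.17577.
\bibitem[Johnstone and Lu(2009)]{jl09} Johnstone, I. M. and Lu, A. Y. (2009). On
consistency and sparsity for principal components analysis in high dimensions.
\emph{Journal of the American Statistical Association} 104, 682--693.
\bibitem[Kuchibhotla et al.(2024)]{kbw24} Kuchibhotla, A. K., Balakrishnan, S.
and Wasserman, L. (2024). The HulC: confidence regions from convex hulls.
\emph{Journal of the Royal Statistical Society, Series B} 86, 586--622.
\bibitem[Lam(2016)]{lam16} Lam, C. (2016). Nonparametric eigenvalue-regularized
precision or covariance matrix estimator. \emph{Annals of Statistics} 44,
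928--953.
\bibitem[Massart(2007)]{massart07} Massart, P. (2007). \emph{Concentration
Inequalities and Model Selection}. Springer.
\bibitem[Noarov and Roth(2026)]{nr26} Noarov, G. and Roth, A. (2026). Optimal
deterministic multicalibration and omniprediction. arXiv:2606.20557.
\bibitem[Okoroafor et al.(2025)]{okk25} Okoroafor, P., Kleinberg, R. and Kim,
M. P. (2025). Near-optimal algorithms for omniprediction. arXiv:2501.17205.
\bibitem[Pajor(1999)]{pajor99} Pajor, A. (1999). Metric entropy of the Grassmann
manifold. In \emph{Convex Geometric Analysis}, MSRI Publications 34, 181--188.
\bibitem[Savage(1971)]{savage71} Savage, L. J. (1971). Elicitation of personal
probabilities and expectations. \emph{Journal of the American Statistical
Association} 66, 783--801.
\bibitem[Vershynin(2018)]{vershynin18} Vershynin, R. (2018).
\emph{High-Dimensional Probability}. Cambridge University Press.
\bibitem[Vu and Lei(2013)]{vl13} Vu, V. Q. and Lei, J. (2013). Minimax sparse
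principal subspace estimation in high dimensions. \emph{Annals of Statistics} 41,
2905--2947.
\end{thebibliography}}

\end{document}
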